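# The cost of finding the useful subsets in boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how many base learner calls it takes to find out which feature subsets are useful for boosting. The features are split into $M$ subsets of unrestricted size, each call searches one subset, and the stumps of $k$ unknown subsets separate the data with margin $\rho$. AdaBoost reaches error $\varepsilon$ in $O(Q)$ iterations, where $Q=\rho^{-2}\log(1/\varepsilon)$, and a bandit can steer it at a cost nearly linear in $M$. We show that if the final classifier may use only $s$ subsets, then $\Theta\big(Q(M/s)^k\big)$ calls are necessary in the worst case and, given enough data, sufficient. This holds for fixed $k$, small $\rho$ and $\varepsilon$, and $k\le s\le c_k\min\{M,Q/\log M\}$. The lower bound allows any way of combining the selected features, including trees and products. For $k\ge2$ and the same range of $s$, we also prove a lower bound of $\Omega\big(sQ(M/s)^k\big)$ bits of communication with completely unrestricted base learners.

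## 1. Introduction

AdaBoost (Freund & Schapire, 1997) spends most of its time searching for the next base classifier, and a common remedy is to search only some of the features in each iteration. LazyBoost (Escudero et al., 2000) picks them at random. (Busa-Fekete & Kégl, 2009) divide the base classifiers into $M$ subsets and let a stochastic bandit learn which are useful. With an adversarial bandit, (Busa-Fekete & Kégl, 2010) turn this idea into a theorem: if one subset has edge at least $\rho$ under every weighting of the $n$ training points, then with high probability AdaBoost.MH.Exp3.P reaches zero training error in $O(\rho^{-2}\log n)$ iterations, plus a term that does not depend on $n$.

Their work suggests a stronger conclusion than the theorem gives. In their synthetic experiments the bandit discovers the few relevant features, yet the theorem lets the final classifier draw on every subset. Discovery matters whenever a subset is a sensor, a filter bank or a data provider that has to be paid for at test time. They also note that an arm for every combination of features would make the number of arms impractically large, and so they build trees and products from a sequence of simple choices. Can a fast booster of this kind be guaranteed to find the useful subsets?

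In this paper we show that it cannot, and we determine the price of discovery. Suppose that $k$ subsets together have margin $\rho$, that the booster may keep $s\ge k$ subsets, and that the target error is $\varepsilon$. Put $Q=\rho^{-2}\log(1/\varepsilon)$. For fixed $k$, small $\rho$ and $\varepsilon$, enough data, and $s\le c_k\min\{M,Q/\log M\}$, the optimal worst-case number of calls is

$$\Theta\big(Q\,(M/s)^k\big).$$

This is the cost of boosting separately on each member of a family of $s$-sets that covers all $k$-sets. Exhaustive search is therefore optimal, even if the booster may keep far more subsets than it needs. When $k=1$, which is the assumption of (Busa-Fekete & Kégl, 2010), the number of calls times the number of subsets kept must be $\Omega(MQ)$. When $k\ge2$, the cost remains superlinear in $M$ until $s$ is of the order of $Q$, at which point plain AdaBoost meets the budget. Our hard problems use decision stumps and have many features in each subset.

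The lower bounds that we know for boosting and related oracle problems are at most linear in $M$. (Freund, 1995), (Klein & Young, 1999) and (Grønlund et al., 2019) bound the number of iterations or base classifiers for a single base learner. For minimizing the maximum of $M$ convex Lipschitz functions to accuracy $\rho$, (Carmon et al., 2021) prove a bound of $\Omega(M\rho^{-2/3}+\rho^{-2})$, which (Asi et al., 2021) match up to logarithmic factors. Our construction uses telescoping differences, as their chain does, but arranges them in a coloured tree. The colouring is in the spirit of the minimum label path problem (Hassin et al., 2007).

Several boosters are designed to economize on features (Duchi & Singer, 2009; Reyzin, 2011; Xu et al., 2014). Sparse selection is known to be hard under complexity assumptions (Baldassarre et al., 2013; Foster et al., 2015). The closest conditional analogue of our result is that approximating a dominating set of size $k$ needs nearly exhaustive search under the strong exponential time hypothesis (Karthik et al., 2019). The classical unconditional result is due to (Cover & Van Campenhout, 1977), and concerns finding the exactly best feature set by comparing error rates. Our bounds are unconditional, tolerate a large ratio $s/k$, and are tight in $M$, $s$, $\rho$ and $\varepsilon$ together.

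We fix the model in Section 2. In Section 3 we give the algorithm, build the hard problems, and prove the matching lower bound. Section 4 removes all restrictions on the base learners, and Section 5 lists what remains open.

## 2. AdaBoost over feature subsets

A *problem* is a distribution $P$ of pairs $(\mathbf x,y)\in\mathbb R^d\times\{\pm1\}$, together with a partition of the $d$ features into $M$ nonempty subsets. The training set consists of $n$ independent draws from $P$. The *column* of a feature is the vector of its $n$ training values. The stump $\varphi_{a,b}(\mathbf x)$ equals $1$ if $x^{(a)}\ge b$ and $-1$ otherwise. We write $\mathcal H_j$ for the stumps on the features of subset $j$, together with their negations. Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change.

A problem is *$(k,\rho)$-boostable* if there is a set $S$ of at most $k$ subsets and a convex combination $f$ of classifiers from $\bigcup_{j\in S}\mathcal H_j$ with $yf(\mathbf x)\ge\rho$ almost surely. In that case, for every probability vector $\mathbf w$ on the training set, some $\mathcal H_j$ with $j\in S$ contains a classifier $h$ whose *edge* $\sum_iw_iy_ih(\mathbf x_i)$ is at least $\rho$. For $k=1$ this is the hypothesis of Theorem 1 in (Busa-Fekete & Kégl, 2010), with two classes.

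We use AdaBoost with the fixed coefficient $\alpha=\frac12\log\frac{1+\rho}{1-\rho}$. It starts from uniform weights. On accepting $h$, it multiplies $w_i$ by $e^{-\alpha y_ih(\mathbf x_i)}$ and renormalizes. If $T$ classifiers of edge at least $\rho$ are accepted, their majority vote has training error at most $(1-\rho^2)^{T/2}$ (Freund & Schapire, 1997). The training error is thus at most $\varepsilon$ for

$$T=\lceil 2Q\rceil,\qquad Q=\frac{\log(1/\varepsilon)}{\rho^2}.\tag{1}$$

To pass between training and test error we use the following standard bound (Devroye & Lugosi, 2001, Chapters 3 and 4). For a class of classifiers of VC dimension $V\ge1$,

$$\mathbb E\sup_g\big|\text{training error}(g)-\text{test error}(g)\big|\le C\sqrt{V/n}.\tag{2}$$

### 2.1. Calling the base learner

A *booster* is a randomized algorithm with unlimited computing power. It knows the parameters, the partition and the training labels, and it learns about the features only through calls. In an *ordinary call* it names a subset $j$ and a weighting $\mathbf w$. It receives a classifier of maximum edge in $\mathcal H_j$ and the predictions of that classifier on the training set. Ties between features go to the smallest index, and ties within a feature are broken by a fixed rule.

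Our algorithm makes ordinary calls. Our lower bound allows more. In a *generalized call* the booster specifies any real score that is a function of a feature's index and column. It receives the index and the whole column of the highest-scoring feature, with ties again going to the smallest index.

An ordinary call is a special case: score each feature of subset $j$ by the best edge of its stumps, and give all other features the score $-1$. A full search over all subsets is also a single generalized call. So is a greedy split in a decision tree, and so is the optimization of one factor in a product of stumps (Kégl & Busa-Fekete, 2009).

A set $Z$ of subsets is *$\varepsilon$-sufficient* if some classifier that depends only on the features in $Z$ has test error at most $\varepsilon$. The classifier may have any form. In the lower bound, the booster only has to name such a set.

## 3. The number of calls needed to select subsets

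Section 3.1 gives the upper bound, which combines standard tools. Sections 3.2 and 3.3 give the main result, namely that this bound cannot be improved.

### 3.1. Boosting within a budget of subsets

The routine in Figure 1 runs AdaBoost on a given set $Z$ of subsets. It chooses among them with Exp3 (Auer et al., 2002), using reward $1$ for an edge of at least $\rho$ and reward $0$ otherwise.

> **Try**$(Z,T,q)$
>
> 1. Set $m\leftarrow|Z|$, $\omega_j\leftarrow1$ for $j\in Z$, and $\mathbf w\leftarrow$ uniform.
> 2. Repeat steps 3–5 at most $q$ times.
> 3. Draw $j\in Z$ with probability $p_j=\dfrac{\omega_j}{2\sum_{j'}\omega_{j'}}+\dfrac1{2m}$ and make the call $(j,\mathbf w)$.
> 4. If the edge is at least $\rho$, accept the classifier, update $\mathbf w$, and multiply $\omega_j$ by $e^{1/(2mp_j)}$.
> 5. If $T$ classifiers have been accepted, return their majority vote.
> 6. Report failure.

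*Figure 1.* Boosting on the subsets in $Z$ with at most $q$ calls.

**Theorem 1.** *Let $1\le k\le s\le M$, $0<\rho<1$ and $0<\varepsilon\le1/2$. There is a booster that makes at most*

$$(CM/s)^k\,(Q+s\log s)$$

*ordinary calls and, on every $(k,\rho)$-boostable problem, returns with probability at least $3/4$ a majority vote of $\lceil2Q\rceil$ stumps from at most $s$ subsets with training error at most $\varepsilon$. If $k=1$ and $s\le Q$, then $CMQ/s$ calls suffice.*

*Proof.* Take $T$ from (1). First suppose that $S\subseteq Z$ and $|Z|=m\le s$, and run Try without a limit on the calls.

Since $1/(2mp_j)\le1$ and $e^x-1\le2x$ on $[0,1]$, an acceptance multiplies $\sum_j\omega_j$ by at most $1+2p_j\cdot\frac1{mp_j}=1+\frac2m$. Hence at all times

$$\Phi=\sum_{j\in S}\log\omega_j\le k(\log m+2T/m).$$

Before each call, some $j\in S$ has edge at least $\rho$. The call therefore increases $\Phi$ by at least $p_j/(2mp_j)=1/(2m)$ in conditional expectation. It follows that the expected number of calls is at most $2k(s\log s+2T)$. By Markov's inequality, Try succeeds with probability at least $3/4$ when $q=\lceil8k(s\log s+2T)\rceil$.

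Now divide the $M$ subsets into $G=\lceil M/\lfloor s/k\rfloor\rceil$ blocks of size at most $\lfloor s/k\rfloor$, and note that $k\le G\le3kM/s$. Run Try on every union of $k$ blocks and return the first vote found. There are at most $(eG/k)^k\le(3eM/s)^k$ unions, and one of them contains $S$. Any vote that is returned has training error at most $\varepsilon$.

For $k=1$, run AdaBoost in batches of $\lceil T/s\rceil$ iterations, each batch on a single subset. If an edge falls below $\rho$, undo the current batch and discard its subset. The good subset is never discarded, and at most $s$ batches are kept. The number of calls is at most $T+M\lceil T/s\rceil\le CMQ/s$. ∎

If $s\ge\lceil2Q\rceil$, the budget is met automatically. A single run of Try on all $M$ subsets then suffices, and it takes $O(k(Q+M\log M))$ calls.

### 3.2. Hiding the label in a coloured tree

Consider a rooted tree whose non-root nodes have colours in $\{1,\dots,M\}$. A set $Z$ of colours *reaches* a non-root node if that node and all its non-root ancestors have colours in $Z$. We need a tree with many leaves in which every small set of colours reaches few nodes.

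**Lemma 1.** *Let $h,s\ge1$ be integers, $M\ge64s$, $r\ge4s$ and $\beta=2s/r$. There is a coloured tree with all leaves at depth $h$ in which every colour occurs, no set of at most $s$ colours reaches more than $r$ nodes, and the number $N$ of leaves satisfies*

$$\max\Big\{8r,\ \frac r8\,15^{1-h}(M/s)^{h-(h-1)\beta}\Big\}\le N\le rM^h.\tag{3}$$

*If $hs^h\le r$, this also holds with $\beta$ replaced by $0$.*

*Proof.* Set

$$g=\Big\lfloor\frac r{4s}\Big\rfloor,\qquad\lambda=e(M/s)^\beta,\qquad D=\Big\lfloor\frac M{e\lambda s}\Big\rfloor.$$

We have $g\ge r/(8s)$. Since $(M/s)^{1-\beta}\ge8>e^2$, we also have $D\ge\max\{1,(M/s)^{1-\beta}/15\}$.

Give the root $g$ children of each colour. Give every other node of depth less than $h$ exactly $D$ children, with independent uniform colours. Then $N=gMD^{h-1}$ satisfies (3).

Fix a set $Z$ of $s$ colours. For a non-root node $u$, let $K_u$ count the nodes in its subtree, including $u$, that would be reached if $u$ were reached. We claim that $\mathbb E\lambda^{K_u}\le e\lambda$. This is clear at a leaf. At any other node, induction gives

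$$\mathbb E\lambda^{K_u}\le\lambda\Big(1+\frac sM\,e\lambda\Big)^D\le e\lambda.$$

The number $K$ of nodes reached by $Z$ is a sum of $gs$ independent variables $K_u$. Since $\lambda\ge e$, we get $\mathbb E\lambda^K\le(e\lambda)^{gs}\le\lambda^{r/2}$, and so

$$\Pr(K>r)\le\lambda^{-r/2}=e^{-r/2}(M/s)^{-s}\le e^{-2s}(M/s)^{-s}.$$

There are at most $(eM/s)^s$ sets $Z$, so some colouring works for all of them. It then works for smaller sets too.

If $hs^h\le r$, take instead $g=\lfloor r/(hs^h)\rfloor$ and give every internal node other than the root one child of each colour. Any $s$ colours reach $g(s+\dots+s^h)\le r$ nodes. The number of leaves is $gM^h\ge r(M/s)^h/(2h)$, which gives (3) with $\beta=0$. ∎

From now on we assume

$$1\le k\le s\le\frac M{64},\qquad0<\rho\le\frac1{6k},\qquad0<\varepsilon\le\frac1{16},\qquad\beta:=\frac{640k^2s}Q\le\frac12,\tag{4}$$

and we take a tree from Lemma 1 with $r=Q/(320k^2)$. This agrees with $\beta=2s/r$. Colours will play the role of subsets.

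Let $L=\lfloor1/(2k\rho)\rfloor\ge3$ and $\theta=\pi/(L+1)$. Define a noise distribution, symmetric about zero, by

$$\nu\Big(i-\frac{L+1}2\Big)=\frac2{L+1}\sin^2(i\theta),\qquad i=1,\dots,L.$$

This is a discrete form of the squared cosine density, which minimizes Fisher information on an interval (Bickel, 1981). Multiplying the identity $\sin((i-1)\theta)+\sin((i+1)\theta)=2\cos\theta\sin(i\theta)$ by $\sin(i\theta)$ and summing over $i$ gives

$$\sum_t\sqrt{\nu(t)\nu(t+1)}=\cos\theta.\tag{5}$$

The *null problem* $P_0$ generates an example as follows. The label $y$ is uniform, and the root $o$ carries the value $v_o=y/2$. Every other node $u$ carries a noise variable $v_u\sim\nu$, and every leaf $\ell$ carries a second one, $v'_\ell\sim\nu$. The label and the noise variables are independent. Writing $p(u)$ for the parent of $u$, the features are

$$x_u=v_{p(u)}-v_u\quad(u\ne o),\qquad x'_\ell=v_{p(\ell)}-v'_\ell\quad(\ell\text{ a leaf}).$$

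Each feature belongs to the subset given by the colour of its node.

The *planted problem* $P_\ell$ differs in one respect: at the leaf $\ell$ we set $v'_\ell=-v_\ell$. In all these problems, every feature lies in $[-L,L]$ and takes at most $2L$ values.

**Lemma 2.** *If the tree has depth $k$, then every $P_\ell$ is $(k,\rho)$-boostable.*

*Proof.* Let $o,u_1,\dots,u_{k-1},\ell$ be the path to $\ell$. The noise cancels along it:

$$x_{u_1}+\dots+x_{u_{k-1}}+\tfrac12x_\ell+\tfrac12x'_\ell=y/2.\tag{6}$$

Averaging the stumps on a feature $x$ over a uniform threshold in $[-L,L]$ gives $x/L$. As $x$ takes finitely many values, this average is a finite convex combination. The coefficients in (6) sum to $k$, so $y/(2kL)$ is a convex combination of stumps from at most $k$ subsets. Its margin is $1/(2kL)\ge\rho$. ∎

**Lemma 3.** *Let the tree have any depth, and let $Z$ contain at most $s$ subsets. Then $Z$ is not $\varepsilon$-sufficient for $P_0$. It is not $\varepsilon$-sufficient for $P_\ell$ unless it reaches $\ell$.*

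*Proof.* Consider $P_0$, or $P_\ell$ with $\ell$ not reached. Subtract $y/2$ from the variables at the root and at all reached nodes, leave the others unchanged, and call the results $\tilde v$. In particular, $\tilde v_o=0$.

If the colour of $u$ is in $Z$, then either both $u$ and $p(u)$ are shifted or neither is. Hence $x_u=\tilde v_{p(u)}-\tilde v_u$, and likewise for $x'_u$ when $u$ is a leaf. The features in $Z$ are therefore a fixed function of $\tilde v$, and it is enough to bound the error of predicting $y$ from $\tilde v$.

The unshifted variables are jointly independent of $y$ and the shifted variables, so we may ignore them. There are at most $2r$ shifted noise variables. Given $y$ they are independent, and changing $y$ translates each by $1$. Let $\pi_+$ and $\pi_-$ be their two conditional laws. By the Cauchy–Schwarz inequality and (5), the Bayes error is

$$\frac12\sum\min(\pi_+,\pi_-)\ge\frac14\Big(\sum\sqrt{\pi_+\pi_-}\Big)^2\ge\frac14(\cos\theta)^{4r}.$$

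Since $\theta\le\pi/4$, we have $\cos\theta\ge e^{-\theta^2}$. Since $\theta<2\pi k\rho$, we have

$$4r\theta^2<\frac{16\pi^2}{320}\log\frac1\varepsilon<\frac12\log\frac1\varepsilon.$$

The Bayes error thus exceeds $\sqrt\varepsilon/4\ge\varepsilon$. ∎

### 3.3. A lower bound for every booster

By Lemma 3 the booster has to locate the planted leaf. Either feature of that leaf, taken alone, behaves exactly as it does in the null problem. This is what defeats a base learner that scores one feature at a time.

**Theorem 2.** *Assume (4), and let the sample size be arbitrary. Suppose that a booster makes at most $q$ generalized calls and, on every $(k,\rho)$-boostable problem with $M$ subsets, names an $\varepsilon$-sufficient set of at most $s$ subsets with probability at least $1/2$. Then*

$$q\ge c^k\,Q\,(M/s)^{k-(k-1)\beta}.\tag{7}$$

*If $320k^3s^k\le Q$, then (7) holds with $\beta$ replaced by $0$.*

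*Proof.* Use the tree of depth $k$. We may assume that on every sequence of answers the booster makes at most $q$ calls and names at most $s$ subsets. Write $\Pr_0$ and $\Pr_\ell$ for probabilities when the sample comes from $P_0$ and $P_\ell$.

Fix a leaf $\ell$. Let $\mathcal G$ consist of the booster's coins, the labels, and the columns of all noise variables except $v_\ell$ and $v'_\ell$. Define the *reduced run* by answering every call with the highest-scoring feature other than $x_\ell$ and $x'_\ell$. This run is a function of $\mathcal G$.

Let $I$ be the event that, in some call of the reduced run, $x_\ell$ beats the returned feature under the score and the tie rule. Define $I'$ in the same way for $x'_\ell$. The real run agrees with the reduced run until the first call at which either happens, and at that call it receives a feature of $\ell$. So the event $A_\ell$ that the real run receives a feature of $\ell$ equals $I\cup I'$. Outside $A_\ell$ the two runs coincide.

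The event $I$ is determined by $\mathcal G$ and the column of $v_\ell$. The event $I'$ is determined by $\mathcal G$ and the column of $v'_\ell$. Because $\nu$ is symmetric, each of these two pairs has the same law under $P_0$ and $P_\ell$. Therefore

$$\Pr\nolimits_\ell(A_\ell)\le\Pr\nolimits_0(I)+\Pr\nolimits_0(I')\le2\Pr\nolimits_0(A_\ell).$$

Let $E_\ell$ be the event that the output of the real run reaches $\ell$, and let $\widetilde E_\ell$ be the same event for the reduced run. As $\widetilde E_\ell$ depends only on $\mathcal G$,

$$\Pr\nolimits_\ell(\widetilde E_\ell)=\Pr\nolimits_0(\widetilde E_\ell)\le\Pr\nolimits_0(E_\ell)+\Pr\nolimits_0(A_\ell).$$

By Lemmas 2 and 3, $\Pr_\ell(E_\ell)\ge1/2$. Since $E_\ell\subseteq A_\ell\cup\widetilde E_\ell$, we obtain

$$\tfrac12\le3\Pr\nolimits_0(A_\ell)+\Pr\nolimits_0(E_\ell).$$

Now sum over the $N$ leaves. A run receives at most $q$ features, and its output reaches at most $r$ leaves. Hence $N/2\le3q+r$. Since $r\le N/8$, it follows that $q\ge N/8$. Both claims now follow from Lemma 1, with the factor $k^{-2}$ in $r$ absorbed into $c^k$. ∎

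Theorems 1 and 2 match, both for test error and for the goal of zero training error used in (Busa-Fekete & Kégl, 2010).

**Corollary 1.** *Let $1\le k\le s\le M/64$, $0<\rho\le1/(6k)$, $0<\varepsilon\le1/16$, and*

$$\min\{s\log M,\ s^k\}\le\frac Q{1280k^3}.\tag{8}$$

*On $(k,\rho)$-boostable problems, the optimal worst-case number of calls for each task below lies between $c^kQ(M/s)^k$ and $C^kQ(M/s)^k$.*

*(a) Return, with probability at least $1/2$, a classifier that uses at most $s$ subsets and has test error at most $\varepsilon$, given $n\ge CQ\log(dQ)/\varepsilon^2$ examples.*

*(b) Return, with probability at least $3/4$, a weighted vote of stumps from at most $s$ subsets with zero training error, given $n\ge CM^{3k}\rho^{-9}$ examples. Here we put $\varepsilon=n^{-1/4}$, so that $Q=\log n/(4\rho^2)$.*

*Proof.* Condition (8) gives $\beta\le1/2$, so (4) holds. If the minimum in (8) is $s\log M$, then $(M/s)^{(k-1)\beta}\le e^{1/2}$. If it is $s^k$, the last sentence of Theorem 2 applies. In both cases (7) becomes $c^kQ(M/s)^k$. Moreover, (8) implies that $s\log s\le Q$, or that $k=1$ and $s\le Q$. So the bound of Theorem 1 is at most $C^kQ(M/s)^k$.

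For (a), the lower bound is immediate. For the upper bound, apply Theorem 1 with $\varepsilon/2$. Majority votes of $T$ stumps label $V$ points in at most $(2d(V+1))^T$ ways, so their VC dimension is $O(T\log(2dT))$. By (2) and Markov's inequality, with probability at least $3/4$ all their training and test errors differ by at most $\varepsilon/2$. A union bound finishes this case.

For (b), the upper bound is Theorem 1 with target error $1/(2n)$. For the lower bound, (3) shows that each $P_\ell$ has $d\le(k+1)N\le QM^k$ features. Each takes at most $2L\le1/\rho$ values. On the support of $P_\ell$, weighted votes of stumps therefore lie in a linear space of dimension at most $V=M^k\rho^{-3}\log n$, and their signs have VC dimension at most $V$.

The assumption on $n$ makes the right side of (2) at most $\varepsilon/4$. With probability at least $3/4$, every vote with zero training error then has test error at most $\varepsilon$. Thus on each $P_\ell$ the booster finds an $\varepsilon$-sufficient set with probability at least $1/2$. This is all that the proof of Theorem 2 uses. ∎

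**Remark 1** Take $k=1$, fix $\rho\le1/6$ and a large $M$, and let $n$ grow. The iteration bound of (Busa-Fekete & Kégl, 2010), at confidence $7/8$, is then $4\rho^{-2}\log n$. By Corollary 1(b), there is a problem satisfying their hypothesis on which AdaBoost.MH.Exp3.P uses more than $cM$ subsets with probability greater than $1/8$, although one subset would do. The same is true of every booster with an $O(\rho^{-2}\log n)$ bound. The speed in their theorem is thus incompatible with a guarantee of discovering the good subset.

**Remark 2** Theorem 2 remains informative beyond (8). For $k=2$ and $s=\lfloor Q/5120\rfloor$, it gives $\Omega\big(Q(M/Q)^{3/2}\big)$ calls whenever (4) holds. For large $M$, a booster whose cost is nearly linear in $M$ must therefore keep $\Omega(Q)$ subsets in the worst case, even when two suffice. Up to a constant factor, this is one new subset for each iteration of AdaBoost.

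**Remark 3** Theorem 2 covers trees and products built from sequences of stump decisions. Each decision is a generalized call, and $\varepsilon$-sufficiency puts no restriction on the final classifier. The theorem does need subsets with many features, since $d$ generalized calls read the whole data set. It gives no superlinear bound for the partition with one feature per subset.

## 4. Unrestricted base learners

The proof of Theorem 2 uses the fact that features are scored one at a time. A base learner that compared pairs of its own features could notice the planted leaf. We now show that for $k\ge2$ the obstacle persists whatever the base learners compute.

Let each subset be held by a separate machine that sees the labels and its own columns. In each step the booster selects a machine, and either sends it one bit or requests one bit from it. All parties have unlimited computing power and share random coins. The cost is the total number of bits.

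We use the following theorem of (Razborov, 1992). Alice and Bob hold $m$-element subsets $X$ and $Y$ of a set of size $4m-1$, with $|X\cap Y|\le1$. Any public-coin protocol that decides whether $X$ and $Y$ intersect, with error at most $1/3$ on every such input, needs $\Omega(m)$ bits. Our reduction follows the symmetrization method of (Phillips et al., 2012); see also (Woodruff & Zhang, 2013).

**Theorem 3.** *Assume (4), $k\ge2$ and $M\ge128s$, and let the sample size be arbitrary. Suppose that a protocol always uses at most $B$ bits and, on every $(k,\rho)$-boostable problem with $M$ subsets, names an $\varepsilon$-sufficient set of at most $s$ subsets with probability at least $1/2$. Then*

$$B\ge c^k\,sQ\,(M/s)^{k-(k-2)\beta}.$$

*If $320k^3s^k\le Q$, this holds with $\beta$ replaced by $0$.*

*Proof.* We may assume that the protocol always names at most $s$ subsets. Take the tree of Lemma 1 with depth $k-1$ and $\lfloor M/2\rfloor$ colours. Fill the first $\lfloor M/2\rfloor$ subsets with the features of its null problem, and call the other subsets *outer*. Fix a set $U$ of $4m-1$ leaves, where $m=\lfloor(N+1)/4\rfloor\ge N/8$.

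Given an $m$-element set $X\subseteq U$, and an $m$-element set $Y_j\subseteq U$ for each outer $j$, define a problem as follows. For $\ell\in X$ put $z_\ell=v_\ell$. For $\ell\in U\setminus X$ let $z_\ell\sim\nu$ be fresh independent noise. The $m$ features of outer subset $j$ are $(z_\ell)_{\ell\in Y_j}$.

Suppose that exactly one outer subset $j^*$ has $X\cap Y_{j^*}\ne\emptyset$, and let $\ell$ lie in this intersection. The $k-1$ features $x_u$ on the path to $\ell$, together with $z_\ell$, sum to $y/2$. As in Lemma 2, the problem is $(k,\rho)$-boostable. The features of the other outer subsets are jointly independent of the label and the tree variables. By Lemma 3, every $\varepsilon$-sufficient set of at most $s$ subsets contains $j^*$.

Now let Alice and Bob hold $X$ and $Y$. With public coins they apply a uniform permutation of $U$ to both sets and choose a uniform outer subset $j^*$. They also publicly draw the labels and independent columns for all the $z_\ell$.

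Bob puts $Y_{j^*}=Y$ and simulates machine $j^*$. Alice sets $v_\ell=z_\ell$ for $\ell\in X$ and draws the remaining tree noise. For every other outer $j$, she draws $Y_j$ independently and uniformly among the $m$-element subsets of $U\setminus X$. She simulates the booster and all machines except $j^*$. Given the sets, the simulated data are an independent sample from the problem defined above.

Alice stops and answers "intersecting" if the booster is about to exchange more than $16B/M$ bits in total with machine $j^*$. She gives the same answer if its output contains $j^*$. Otherwise she answers "disjoint". The simulation costs $O(B/M)$ bits.

If $X$ and $Y$ intersect, Alice answers "intersecting" with probability at least $1/2$. If they are disjoint, then given the permuted $X$, all the sets $Y_j$ are independent and identically distributed. The full run of the protocol is then independent of $j^*$. There are at least $M/2$ outer subsets, so machine $j^*$ exchanges at most $2B/M$ bits in expectation, and it belongs to the output with probability at most $2s/M$. By Markov's inequality, Alice answers "intersecting" with probability at most $1/8+1/64<1/4$.

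A constant number of repetitions reduces the error to $1/3$. Razborov's theorem gives $B\ge cMN$, and (3) with $h=k-1$ and $\lfloor M/2\rfloor$ colours completes the proof. ∎

**Remark 4** In Try, the weights are determined by $n$ integers between $-T$ and $T$, so a call costs $O(n\log Q)$ bits. The problems above have at most $QM^k$ features, and for such problems the sample size in Corollary 1(a) is logarithmic in $M$. Fix $k\ge2$, $s$, $\rho$ and $\varepsilon$ satisfying (4) and $320k^3s^k\le Q$. With this many features and examples, the optimal communication is then between $\Omega(M^k)$ and $O(M^k\log M)$.

## 5. Discussion and Conclusions

We have shown that exploiting the useful subsets and finding them are tasks of different complexity. A bandit exploits them with a number of calls nearly linear in $M$. For fixed $k$ and in the range of Corollary 1, narrowing them down to $s$ candidates takes $\Theta(Q(M/s)^k)$ calls. Since the lower bound holds for all boosters, replacing the bandit by a stateful controller, as proposed in (Busa-Fekete & Kégl, 2010), cannot avoid it. A guarantee of fast discovery needs an assumption beyond weak learnability, for instance on the size of the subsets or on the dependence between them.

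Two questions remain open. For $k\ge2$ and budgets outside (8), our lower bound on calls loses $(k-1)\beta$ in the exponent, and we do not know whether an algorithm can realize this saving. Also, our lower bounds require $s=O(Q/k^2)$, whereas the budget becomes free only when $s$ is of order $Q$. When $k$ grows, the complexity between these two scales is not determined.
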